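# The Price of Safe Dual Steps: Queries versus Constraint Violations in Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual method posts a multiplier, and a system responds by minimizing the Lagrangian. Usmanova and Levy showed that, with one constraint, every response can be kept feasible. We determine what feasibility costs with many constraints. We assume a strongly convex objective on a convex domain, Lipschitz constraints, exact responses, and a strictly safe initial multiplier. Let $\kappa\propto1/\varepsilon$ be the dual condition number at accuracy $\varepsilon$, and allow $K$ infeasible responses. For known linear constraints, in the worst case over their number and the dimension, the optimal number of queries is $\Theta(\kappa/\sqrt{K+1})$ if $K+1\le c\sqrt\kappa$, and $\Theta(\sqrt\kappa)$ if $K\ge C\sqrt\kappa$. Complete safety therefore squares the complexity. Moreover, the complexity falls from $\kappa^{3/4}$ to $\kappa^{1/2}$ within a constant-factor change of $K$. The lower bound covers randomized methods and uses $2^{O(K+1)}$ constraints. The upper bound comes from a primal-dual method with two averaging rates, which also handles $m$ unknown convex constraints at an extra factor $\sqrt{1+\ln m}$.

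## 1 Introduction

**Motivation.** Many constrained systems are steered through multipliers. A grid or network operator announces prices, users choose their demand, and the operator observes the load. Each response is carried out on the real system, so an infeasible response is an actual overload. The operator wants few price updates and few overloads. We study how these two goals trade off.

**Existing work.** Most safe optimization methods choose the primal point directly. Examples include log barriers (Usmanova et al., 2022), Polyak feasibility steps (Hutchinson and Alizadeh, 2025), and anytime-feasible descent (Sharifi et al., 2026). They do not apply when only the multiplier can be controlled.

The closest work is Usmanova and Levy (2025). With one constraint, the multipliers with feasible responses form a half-line, and their method moves along it in short steps. Hamoud et al. (2025) use a related idea for a slowly changing constraint. To treat several constraints, Usmanova and Levy smooth their maximum. This changes the Lagrangian and costs a factor $1/\varepsilon$.

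Turan and Alizadeh (2022) and Turan et al. (2023) give safe pricing methods, with regret bounds, for network utility maximization. When safety is ignored, accelerated dual methods need $O(\varepsilon^{-1/2})$ updates (Nesterov, 2005; Beck and Teboulle, 2014). We are not aware of an earlier tight trade-off between dual queries and infeasible responses.

**Research motivation.** The half-line argument leaves two questions open. Can a vector of multipliers be moved safely at a cost that barely depends on its length? And are short steps necessary, or can a few violations buy back acceleration?

**Challenge with many constraints.** Raising one multiplier can increase another constraint, so there is no ordering to exploit. A small dual objective error does not suffice either. Error $\varepsilon$ bounds the violation of the response only by order $\sqrt\varepsilon$, whereas an accurate solution can afford a safety margin only of order $\varepsilon$.

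**Our contribution.** Table 1 answers both questions. Its first two rows match up to universal constants. In particular, a method with $o(\kappa^{3/4})$ queries has $\Omega(\sqrt\kappa)$ violations on some instance. That is as many as the entire run of an accelerated method that ignores safety.

| Constraints | Violation budget | Upper bound | Lower bound |
|---|---|---|---|
| Known linear, any number | $K+1\le c\sqrt\kappa$ | $\kappa/\sqrt{K+1}$ | $\kappa/\sqrt{K+1}$ |
| Known linear, any number | $K\ge C\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Unknown convex, $m\ge C$ | $K=0$ | $\kappa\sqrt{\ln m}$ | $\kappa$ |

*Table 1: Query complexity up to universal constants, under Assumptions 1 and 2, with $\kappa$ as in (1). The lower bounds need the parameter conditions of Corollary 12.*

Our method has the form of accelerated dual averaging (Tseng, 2008), with two changes. It averages the responses faster than the multipliers, and it raises one multiplier after each violation. The analysis uses the sum of the two players' best-response gaps, a classical Lyapunov function (Hofbauer and Sorin, 2006). We weight these gaps unequally, so that each violation consumes a fixed share of the potential.

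The lower bound builds on the smoothed maximum of affine functions (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). We randomize the offsets, so that a new piece is rarely found without a violation.

There are two limitations. First, we count exact Lagrangian responses and do not use smoothness. Our rates are thus not comparable with the noisy first-order sample complexities of Usmanova and Levy. Second, the tight lower bound uses exponentially many constraints in $K$. Section 6 gives a weaker bound with $O(K+1)$ constraints.

## 2 Problem Formulation

Consider
$$f^*=\min_{x\in X}f(x)\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_m(x))\le0.$$
For $\lambda\in\mathbb R^m_+$, define
$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle,\qquad x_\lambda=\arg\min_{x\in X}\mathcal L(x,\lambda),\qquad d(\lambda)=\mathcal L(x_\lambda,\lambda).$$
The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive universal constants, which we do not optimize.

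**Feedback.** A query $\lambda\ge0$ returns the *response* $x_\lambda$, together with $f(x_\lambda)$ and $g(x_\lambda)$. The query is a *violation* if $g_i(x_\lambda)>0$ for some $i$. In the *linear case*, $g(x)=Qx-q$ with $Q$ and $q$ known. In the *general case*, $g$ is unknown.

**Assumptions.** All constants below are known to the method.

**Assumption 1.** The set $X\subseteq\mathbb R^n$ is closed and convex. The objective is continuous and $\mu$-strongly convex on $X$. Each $g_i$ is convex and $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.** We are given $\check\lambda\ge0$ whose response $\check x$ satisfies $g(\check x)\le-\alpha\mathbf 1$ and $-\langle\check\lambda,g(\check x)\rangle\le\Delta$, where $\alpha,\Delta>0$.

Set
$$M=\frac{L^2}{\mu},\qquad \Lambda=\frac\Delta\alpha,\qquad \kappa=\frac{M\Lambda^2}{\varepsilon}.\tag{1}$$
Assumption 2 gives $\|\check\lambda\|_1\le\Lambda$ and $d(\check\lambda)\ge f(\check x)-\Delta$.

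**Optimality criteria and query complexity.** An *$\varepsilon$-solution* is a point $x\in X$ with $g(x)\le0$ and $f(x)\le f^*+\varepsilon$. A run *succeeds with budget $K$* if it has at most $K$ violations and outputs an $\varepsilon$-solution. The output need not be a response.

Fix $\mu,L,\alpha,\Delta$. Let $\mathcal N_K(\varepsilon)$ be the least $T$ for which some randomized method with at most $T$ queries succeeds with probability at least $1/2$ on every linear instance, for all $n$ and $m$.

## 3 Preliminaries

**Duality.** For $\lambda\in\mathbb R^m$, put $\|\lambda\|_\circ=\|Q^\top\lambda\|/L$ in the linear case and $\|\lambda\|_\circ=\|\lambda\|_1$ in the general case. This is a seminorm, and $\|\lambda\|_\circ\le\|\lambda\|_1$.

**Lemma 3.** For all $\lambda,\lambda'\ge0$,
$$L\|x_\lambda-x_{\lambda'}\|\le M\|\lambda-\lambda'\|_1,\qquad d(\lambda')\ge\mathcal L(x_\lambda,\lambda')-\tfrac M2\|\lambda'-\lambda\|_\circ^2 .$$

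Appendix A.1 gives the standard proof.

Two parameter ranges are trivial. If $\varepsilon\ge\Delta$, then $\check x$ is an $\varepsilon$-solution. If $\alpha\ge M\Lambda$, then the response to $\lambda=0$ is feasible by Lemma 3, and hence optimal. We assume from now on that $\varepsilon<\Delta$ and $\alpha<M\Lambda$. It follows that $1<\Delta/\varepsilon<\kappa$.

**Smoothed multiplier.** Let $D=28\Lambda$ and $Z=\{z\ge0:\|z\|_1\le D\}$. We use a function $\psi:Z\to[0,1]$ that is $1/(\Gamma D^2)$-strongly concave with respect to $\|\cdot\|_\circ$.

- In the linear case, $\Gamma=1$ and $\psi(z)=1-\|z\|_\circ^2/(2D^2)$.
- In the general case, $\Gamma=1+\ln m$, and $\Gamma\psi(z)$ is the entropy of the probability vector $(1-\|z\|_1/D,\ z/D)$. Strong concavity follows from Pinsker's inequality.

For a margin $b>0$ and a vector $\bar g\in\mathbb R^m$, fix a maximizer
$$z_b(\bar g)\in\arg\max_{z\in Z}\ \big\{\langle z,\bar g+b\mathbf 1\rangle+b\Lambda\psi(z)\big\}.\tag{2}$$
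Computing it takes no queries. It is a convex quadratic program in the linear case and a softmax in the general case.

## 4 A Primal-Dual Method with Two Rates

The method runs in stages $k=0,\dots,J$ with margins $b_k=2^{-k}\alpha/10$. Here $J$ is the first index with $6b_J\Lambda\le\varepsilon$. Put $\kappa_k=M\Lambda/b_k$. Since $b_J\ge\varepsilon/(12\Lambda)$, we have $\kappa_J\le12\kappa$ and $2^J\le1.2\kappa$.

For a budget $K\in\{0,1,\dots\}\cup\{\infty\}$, define
$$A_k=\max\Big\{1,\frac{4096\sqrt{\kappa_k\kappa_J}}{K+1}\Big\},\qquad s_k=\min\Big\{1,\sqrt{\frac{A_k}{1568\,\Gamma\kappa_k}}\Big\},$$
$$\theta_k=\frac{s_k}{1+s_k},\qquad \tau_k=\frac{s_k}{A_k+s_k}.$$
We omit the index $k$ within a stage. These parameters satisfy
$$\tau\le\theta\le\tfrac12,\qquad A(1-\theta)\tau=(1-\tau)\theta,\qquad AM\tau^2\le(1-\tau)\frac{b\Lambda}{2\Gamma D^2}.\tag{3}$$
For the last relation, use $A\tau=s(1-\tau)$ and $s\tau\le s^2/A\le1/(1568\,\Gamma\kappa_k)$.

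> **Algorithm 1: Two-rate primal-dual method**
>
> *Initialization.* Query $\check\lambda$. Set $\lambda=\check\lambda$, $\bar x=\check x$ and $\bar g=g(\check x)$.
>
> For $k=0,\dots,J$, repeat the following $\lceil3/\tau_k\rceil$ times.
>
> 1. Query $\hat\lambda=(1-\tau)\lambda+\tau z_b(\bar g)$, and let $x$ be the response.
> 2. Set $\bar x\leftarrow(1-\theta)\bar x+\theta x$ and $\bar g\leftarrow(1-\theta)\bar g+\theta g(x)$.
> 3. Using the new $\bar g$, set $\lambda\leftarrow(1-\tau)\lambda+\tau z_b(\bar g)$.
> 4. If $g_j(x)>0$ for some $j$, add $b/(8M)$ to $\lambda_j$ for one such $j$.
>
> *Output:* $\bar x$.

For the analysis, let $\bar f$ be the average of the observed objective values, with the same weights as $\bar g$. Write $w=\bar g+b\mathbf 1$ and $z=z_b(\bar g)$. The affine function $\ell(\cdot)=\bar f+\langle\cdot,\bar g\rangle$ is an average of functions $\mathcal L(x,\cdot)$, so $\ell\ge d$ on $\mathbb R_+^m$. Define
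$$E=\ell(\lambda)-d(\lambda)\ge0,\qquad G=\langle z-\lambda,w\rangle+b\Lambda\psi(z),\qquad V=G+AE .$$
The term $E$ measures how well the recent responses fit $\lambda$. The term $G$ measures how well $\lambda$ fits those responses.

### 4.1 Safety

We first show that a small potential keeps the averaged constraints strictly negative.

**Lemma 4.** If $V\le12b\Lambda$, then
$$\|\lambda\|_1\le4\Lambda,\qquad G\ge0,\qquad \bar g\le-\tfrac b2\mathbf 1,\qquad \bar f\le f^*+V+4b\Lambda .$$

An infeasible response is therefore far from the average, and Step 4 turns this discrepancy into a drop of the potential.

**Lemma 5.** If $V\le12b\Lambda$ before an iteration, then the potential $V^+$ after it satisfies
$$V^+\le(1-\tau)V+\tau b\Lambda-\frac{Ab^2}{64M}\,\mathbb 1\{\text{the query is a violation}\}.$$

The proofs are in Appendices A.2 and A.3.

**Theorem 6.** Under Assumptions 1 and 2, Algorithm 1 has at most $K$ violations. Moreover, $V\le12b_k\Lambda$ throughout stage $k$, and $V\le2b_k\Lambda$ at its end.

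*Proof.* Initially $E=0$ and $w\le0$, so $V\le\Delta+b_0\Lambda=11b_0\Lambda$.

Suppose that a stage starts with $V\le12b\Lambda$. Lemma 5 preserves this bound. At the end of the stage it gives
$$V\le(1+11e^{-3})\,b\Lambda\le2b\Lambda .$$

Now pass to the next stage. Halving $b$ cannot increase the maximum in (2), and it increases $-\langle\lambda,w\rangle$ by $\frac b2\|\lambda\|_1\le2b\Lambda$. Also, $A_{k+1}\le2A_k$. Since $G\ge0$, the new potential is at most $2V+2b_k\Lambda\le12b_{k+1}\Lambda$. Both potential bounds follow by induction.

Let $K_k$ be the number of violations in stage $k$. Sum Lemma 5 over the stage, using $V\ge0$ and $\tau\lceil3/\tau\rceil\le4$. This gives
$$K_k\frac{A_kb_k^2}{64M}\le16b_k\Lambda,\qquad\text{so}\qquad K_k\le\frac{1024\kappa_k}{A_k}\le\frac{K+1}{4}\,2^{(k-J)/2}.$$
For finite $K$, we conclude that $\sum_kK_k<K+1$, because $\sum_{i\ge0}2^{-i/2}<4$. The total is an integer, so it is at most $K$. ∎

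**Safe transition.** With $K=0$, we also recover the chain of safety balls of Usmanova and Levy, for any number of constraints.

**Corollary 7.** If $K=0$, any two consecutive responses $x,x'$ satisfy
$$\|x'-x\|\le\frac{-\max_ig_i(x)}{2L}.$$
Thus each response lies in a ball around the previous one on which all constraints hold.

The proof is in Appendix A.4.

### 4.2 Query complexity

**Theorem 8.** Under Assumptions 1 and 2, Algorithm 1 outputs an $\varepsilon$-solution after at most
$$C\sqrt\Gamma\,\Big(\frac{\kappa}{\sqrt{K+1}}+\sqrt\kappa\Big)$$
queries. Here $\Gamma=1$ in the linear case and $\Gamma=1+\ln m$ in the general case. If $K=0$, the best response observed is also an $\varepsilon$-solution.

*Proof.* By convexity, Lemma 4 and Theorem 6, the output satisfies
$$g(\bar x)\le\bar g\le0,\qquad f(\bar x)\le\bar f\le f^*+6b_J\Lambda\le f^*+\varepsilon .$$
If $K=0$, all responses are feasible, and one of them has objective value at most $\bar f$.

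Since $1/\tau_k=1+A_k/s_k$, stage $k$ uses $O(A_k+\sqrt{\Gamma\kappa_kA_k})$ queries. This is
$$O\Big(1+\frac{\sqrt{\kappa_k\kappa_J}}{K+1}+\sqrt{\Gamma\kappa_k}+\kappa_k^{3/4}\kappa_J^{1/4}\sqrt{\frac{\Gamma}{K+1}}\Big).$$
The last three terms grow geometrically in $k$. Summing, with $\kappa_J\le12\kappa$ and $J=O(\log 2\kappa)$, proves the bound. ∎

## 5 Lower Bound

The hard instance has $N$ users with hidden costs, who share a limited total amount of activity. A good solution must spread this activity over many cheap users. A query uncovers only $O(1)$ users in expectation. A newly uncovered user exceeds its capacity unless the query falls in a narrow window.

**The instance.** Assume that $\varepsilon\le\Delta/128$ and $\alpha\le M\Lambda/144$. By rescaling $x$, we may take $L=6$ and $\mu=36/M$. Let $N>64$ be a multiple of $4$, and let the integer $r\in[1,N]$ satisfy
$$576N^3\le r\kappa.\tag{4}$$
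Set
$$\eta=\frac{64\varepsilon}{\Lambda},\qquad \sigma=\frac{4\sqrt r}{N},\qquad \gamma=\frac\eta\sigma,\qquad \beta=\frac{\sigma\Lambda}{4}.$$
Since $\mu\eta/\Lambda=2304/\kappa$, substitution gives
$$\beta\gamma=16\varepsilon,\qquad 2\eta<\gamma,\qquad \frac{N\mu\gamma}{\beta}=\frac{576N^3}{r\kappa}\le1,\qquad \frac{6\mu\eta}{\beta}\le\frac{2^{16}}{\sigma\kappa}.\tag{5}$$

Write $x=(u,y)\in\mathbb R\times\mathbb R^N$ and $y(S)=\sum_{j\in S}y_j$. Let $\xi_1,\dots,\xi_N$ be independent exponential variables with mean $\beta$. Define
$$X=\{(u,y):0\le u\le\alpha,\ y\ge0,\ y([N])\le\gamma\},$$
$$f(u,y)=\frac\Lambda4u+\sum_j(\xi_j-\beta)y_j+\frac\mu2\big(u^2+\|y\|^2\big),$$
$$g_S(u,y)=\frac{y(S)}{\sqrt{|S|}}+\sigma y([N])-u-2\eta\qquad(S\subseteq[N],\ 1\le|S|\le r).$$
Only $\xi$ is hidden from the method. Since $\sigma\sqrt N\le4$, we have $\|\nabla g_S\|\le\sqrt{26}\le6$, and Assumption 1 holds.

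**The responses.** For a query $\lambda$, let $P=\|\lambda\|_1$ and $p_j=\sum_{S\ni j}\lambda_S/\sqrt{|S|}\ge0$. The optimality conditions give
$$u=\min\Big\{\alpha,\frac{(P-\Lambda/4)_+}{\mu}\Big\},\qquad y_j=\frac{(\nu-p_j-\xi_j)_+}{\mu}.\tag{6}$$
Here the *level* $\nu$ is the largest number, not exceeding $\beta-\sigma P$, for which $y([N])\le\gamma$.

If $P\ge\Lambda/4$, then $y=0$. If $P\le\Lambda/4$, then $u=0$. The singleton constraints therefore show that
$$\text{every feasible response has }y_j\le2\eta\text{ for all }j.\tag{7}$$

Fix any $\check\lambda$ with $P=\Lambda/2$. Its response is $(\alpha,0)$, where every constraint equals $-\alpha-2\eta$. Since $2\eta\le\alpha$, we have $\frac\Lambda2(\alpha+2\eta)\le\Delta$. So Assumption 2 holds.

Call user $j$ *revealed* once some response has $y_j>0$, and let $R$ be the set of revealed users. We help the method by reporting $\nu$ and the cost of every user with $y_j>0$. These data determine the oracle's answer.

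**Lemma 9.** Consider a deterministic method.

(a) Given the transcript at any time, the unrevealed costs are independent. Each is a known nonnegative number plus an exponential variable with mean $\beta$.

(b) If the method always stops within $T$ queries and $K+1$ violations, then its final set $R$ satisfies
$$\mathbb E|R|\le2(K+1)+\frac{2^{17}\,TN}{\sigma\kappa}.$$

**Lemma 10.** For a deterministic method, the probability that it outputs an $\varepsilon$-solution while $|R|\le2^{-12}N$ is at most $512/\sqrt N+13/N$.

Both proofs are in Appendix B.

**Theorem 11.** Let $\varepsilon\le\Delta/128$, $\alpha\le M\Lambda/144$ and $K+1\le c\sqrt\kappa$. For every randomized method with at most $c\kappa/\sqrt{K+1}$ queries, there is a linear instance on which it succeeds with budget $K$ with probability less than $1/4$. The instance has dimension $O(K+1)$ and $2^{O(K+1)}$ constraints.

*Proof.* Take $r=N=2^{28}(K+1)$. For small enough $c$, condition (4) holds and the number of queries satisfies $T\le2^{-32}\sigma\kappa$.

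Fix the method's random seed, and stop the method at its $(K+1)$-th violation. This does not affect success. Lemma 9 and Markov's inequality give
$$\mathbb P\big(|R|>2^{-12}N\big)\le2^{-15}+\tfrac18 .$$
By Lemma 10, the probability of success is at most $2^{-15}+\frac18+\frac1{32}+\frac{13}N<\frac14$. Average over the seed, and then fix a suitable $\xi$. ∎

Together, the two bounds give our main result.

**Corollary 12.** Let $\varepsilon\le\Delta/128$, $\alpha\le M\Lambda/144$ and $\kappa\ge C$. Then, with universal constants,
$$\mathcal N_K(\varepsilon)=\begin{cases}\Theta\big(\kappa/\sqrt{K+1}\big),&K+1\le c\sqrt\kappa,\\[2pt] \Theta\big(\sqrt\kappa\big),&K\ge C\sqrt\kappa .\end{cases}$$

*Proof.* The first case follows from Theorems 6, 8 and 11.

For the second upper bound, run Algorithm 1 with budget $\infty$. It makes $O(\sqrt\kappa)$ queries, so it has at most $K$ violations.

For the second lower bound, take $c\le1$ from Theorem 11 and let $K_*=\lfloor c\sqrt\kappa\rfloor-1$. A method with at most $K_*$ queries has at most $K_*$ violations. Since $K_*\le c\kappa/\sqrt{K_*+1}$, Theorem 11 rules it out. ∎

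## 6 Extension to Few Constraints

The same construction applies with singleton constraints only.

**Theorem 13.** Let $\varepsilon\le\Delta/128$, $\alpha\le M\Lambda/144$ and $K+1\le c\kappa^{1/3}$. For every randomized method with at most $c\kappa/(K+1)$ queries, there is an instance with $O(K+1)$ linear constraints on which it succeeds with budget $K$ with probability less than $1/4$.

*Proof.* Repeat the proof of Theorem 11 with the same $N$ and with $r=1$, so that $\sigma=4/N$. ∎

At $K=0$, this gives the lower bound in the last row of Table 1. For linear instances with polynomially many constraints, and in this range of $K$, we leave open the gap between $\kappa/(K+1)$ and $\kappa/\sqrt{K+1}$.

A single constraint behaves differently: one violation already allows $O(\sqrt\kappa)$ queries. Decrease $\lambda$ from $\check\lambda$ in steps of $\Lambda/\sqrt\kappa$, until reaching zero or a violation. After a violation, return to the last safe multiplier and repeat $\lambda\leftarrow\lambda+g(x_\lambda)/M$ until $-\lambda g(x_\lambda)\le\varepsilon$. These steps are safe by Lemma 3, and each has length at least $\Lambda/\kappa$. They cannot pass the violating multiplier, so there are at most $\sqrt\kappa$ of them.

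## Appendix A. Proofs for the Upper Bound

### A.1 Proof of Lemma 3

For $x,x'\in X$, $\lambda\ge0$ and $\zeta\in\mathbb R^m$, strong convexity and the definition of the seminorm give
$$\mathcal L(x,\lambda)\ge d(\lambda)+\tfrac\mu2\|x-x_\lambda\|^2,\qquad |\langle\zeta,g(x)-g(x')\rangle|\le L\|\zeta\|_\circ\|x-x'\|.\tag{8}$$
Apply the first inequality to $(x_{\lambda'},\lambda)$ and to $(x_\lambda,\lambda')$, and add. This yields
$$\mu\|x_\lambda-x_{\lambda'}\|^2\le\langle\lambda-\lambda',g(x_{\lambda'})-g(x_\lambda)\rangle\le L\|\lambda-\lambda'\|_1\|x_\lambda-x_{\lambda'}\|,$$
which proves the first claim. Next, (8) gives
$$\mathcal L(x,\lambda')\ge\mathcal L(x_\lambda,\lambda')+\tfrac\mu2\|x-x_\lambda\|^2-L\|\lambda'-\lambda\|_\circ\|x-x_\lambda\|.$$
Minimizing the right side over $\|x-x_\lambda\|$ proves the second claim. ∎

### A.2 Proof of Lemma 4

We have $G+E\le V$, because $A\ge1$. By (2) and $\psi\ge0$,
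$$G\ge\langle\zeta-\lambda,w\rangle\qquad\text{for every }\zeta\in Z.\tag{9}$$

First take $\zeta=\check\lambda$. Then $G\ge\ell(\check\lambda)-\ell(\lambda)-b\|\lambda\|_1$. Moreover,
$$\ell(\check\lambda)\ge d(\check\lambda)\ge f(\check x)-\Delta,\qquad \ell(\lambda)=E+d(\lambda)\le E+f(\check x)-\alpha\|\lambda\|_1 .$$
Hence $(\alpha-b)\|\lambda\|_1\le\Delta+V$. Since $b\le\alpha/10$ and $V\le1.2\Delta$, we obtain $\|\lambda\|_1\le4\Lambda$.

Next, let $\omega=\max\{0,\max_iw_i\}$. Maximizing (9) over $\zeta$ gives
$$G\ge(D-\|\lambda\|_1)\,\omega\ge24\Lambda\omega\ge0 .$$
As $G\le12b\Lambda$, we get $\omega\le b/2$. This means that $\bar g\le-\frac b2\mathbf 1$.

Finally, (9) with $\zeta=0$ and weak duality give
$$\bar f=d(\lambda)+E-\langle\lambda,w\rangle+b\|\lambda\|_1\le f^*+E+G+4b\Lambda .\qquad∎$$

### A.3 Proof of Lemma 5

A superscript $+$ marks values after the iteration. Let $\delta=g(x)-\bar g$, and let $v$ be the vector added in Step 4, possibly zero. Then
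$$w^+=w+\theta\delta,\qquad \lambda^+-\lambda=\tau(z^+-\lambda)+v,\qquad \lambda^+-\hat\lambda=\tau(z^+-z)+v .$$

*The term $E$.* We have $\ell^+-\mathcal L(x,\cdot)=(1-\theta)\big(\ell-\mathcal L(x,\cdot)\big)$. Since $\mathcal L(x,\lambda)\ge d(\lambda)$, we also have
$$\ell(\lambda^+)-\mathcal L(x,\lambda^+)\le E-\langle\delta,\lambda^+-\lambda\rangle .$$
Lemma 3, applied to $\hat\lambda$ and $\lambda^+$, now gives
$$E^+\le(1-\theta)\big[E-\tau\langle\delta,z^+-\lambda\rangle-\langle\delta,v\rangle\big]+M\tau^2\|z^+-z\|_\circ^2+M\|v\|_1^2.\tag{10}$$

*The term $G$.* The point $z$ maximizes the strongly concave function in (2). Therefore
$$\langle z^+-\lambda,w\rangle+b\Lambda\psi(z^+)\le G-\frac{b\Lambda}{2\Gamma D^2}\|z^+-z\|_\circ^2 .$$
Using $z^+-\lambda^+=(1-\tau)(z^+-\lambda)-v$ and $\psi\le1$, we obtain
$$G^+\le(1-\tau)\Big[G-\frac{b\Lambda}{2\Gamma D^2}\|z^+-z\|_\circ^2+\theta\langle\delta,z^+-\lambda\rangle\Big]+\tau b\Lambda-\langle v,w^+\rangle.\tag{11}$$

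*Combining the terms.* Add $A$ times (10) to (11). By (3), the terms in $\langle\delta,z^+-\lambda\rangle$ cancel, and the coefficient of $\|z^+-z\|_\circ^2$ is nonpositive. Since $\theta\ge\tau$ and $E\ge0$,
$$V^+\le(1-\tau)V+\tau b\Lambda+U,\qquad U=-\langle v,w^+\rangle-A(1-\theta)\langle v,\delta\rangle+AM\|v\|_1^2 .$$

Without a violation, $U=0$. Otherwise $v=he_j$, where $h=b/(8M)$ and $g_j(x)>0$. Lemma 4 gives $\delta_j\ge b/2$. Also, $w_j^+=g_j(x)+b-(1-\theta)\delta_j$. Using $\theta\le1/2$ and $A\ge1$, we get
$$U\le-hb-(A-1)\frac{hb}4+AMh^2\le-\frac{Ahb}{4}+AMh^2=-\frac{Ab^2}{64M}.\qquad∎$$

### A.4 Proof of Corollary 7

For $K=0$, we have $A\ge4096M\Lambda/b$. Also, $\tau\le1/A$ and $E\le12b\Lambda/A$. Hence
$$M\Lambda\tau\le b/4096,\qquad \sqrt{2ME}\le b/12 .$$

By (8), $E$ is at least the weighted average of $\frac\mu2\|x_t-x_\lambda\|^2$ over the past responses $x_t$. Jensen's inequality then gives $\|g(x_\lambda)-\bar g\|_\infty\le\sqrt{2ME}$. Moreover, $\|\hat\lambda-\lambda\|_1\le32\Lambda\tau$. By Lemmas 3 and 4, the current response satisfies
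$$\max_ig_i(x)\le-\frac b2+\frac b{12}+\frac b{128}\le-\frac b3 .$$

Step 4 is never used. The next query is therefore within $56\Lambda\tau+32\Lambda\tau'$ of $\hat\lambda$ in $\ell_1$, where $\tau'$ is the next iteration's rate. Since also $M\Lambda\tau'\le b/4096$, Lemma 3 gives $L\|x'-x\|\le88b/4096\le b/6$.

For the first pair of responses, $L\|x-\check x\|\le b_0/128\le\alpha/2$. ∎

## Appendix B. Proofs for the Lower Bound

### B.1 Proof of Lemma 9

(a) Consider one query. Replacing the costs of users with $y_j=0$ by any values at least $\nu-p_j$ changes neither $\nu$ nor the response. This is clear if $\nu=\beta-\sigma P$. Otherwise, the active users alone have total mass $\gamma$ at level $\nu$, and more at any higher level.

Consequently, the cost vectors that produce a given transcript form the product set
$$\{\xi_R\}\times\prod_{j\notin R}[t_j,\infty).$$
Here $t_j$ is the maximum of $0$ and all past values of $\nu-p_j$. Two such sets with the same $(R,\xi_R)$ intersect, so the transcript is a function of $(R,\xi_R)$. Independence and the memorylessness of the exponential law prove (a).

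(b) Condition on the transcript before a query, and suppose that some users are unrevealed. For these users, put $a_j=p_j+\xi_j$, and let $a_*=\min_ja_j$. By (a), the $a_j$ are independent shifted exponentials. Thus, for every $h>0$:

1. The probability that $a_*$ lies in a fixed interval of length $h$ is at most $Nh/\beta$.
2. Given $a_*$ and the index attaining it, the expected number of other $a_j$ in $[a_*,a_*+h]$ is at most $Nh/\beta$.

Let $\nu^\circ$ be the level that this query would have if only the previously revealed users were present. It is determined by the transcript, and $\nu\le\nu^\circ$. Let $Y$ be the total mass of the newly revealed users in the actual response. We claim that
$$Y<\gamma\quad\Longrightarrow\quad\nu^\circ-\nu\le\mu Y.\tag{12}$$
Indeed, if $\nu<\nu^\circ$, then the total mass at level $\nu$ is $\gamma$. The previously revealed users have mass $\gamma-Y>0$ there. Above $\nu$, their mass grows at rate at least $1/\mu$, and it is at most $\gamma$ at $\nu^\circ$. This proves (12).

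If the query reveals nobody, then (12) gives $a_*\ge\nu=\nu^\circ$. If it reveals somebody, then $a_*<\nu\le\nu^\circ$. So the query is revealing exactly when $a_*<\nu^\circ$.

*Number of users revealed.* Since $y_j\le\gamma$ for all $j$, every newly revealed user has $a_j<\nu\le a_*+\mu\gamma$. By fact 2 and (5), the expected number of new users is at most twice the probability that the query is revealing.

*Revealing without a violation.* Suppose that the query is revealing and its response is feasible. By (7), $\nu-a_*\le2\mu\eta$. There are two cases.

- Exactly one user is revealed. Then $Y\le2\eta<\gamma$, and (12) places $a_*$ in $[\nu^\circ-4\mu\eta,\nu^\circ)$. By fact 1, this has probability at most $4N\mu\eta/\beta$.
- At least two users are revealed. Then another $a_j$ lies in $[a_*,a_*+2\mu\eta]$. By fact 2, this has probability at most $2N\mu\eta/\beta$.

The expected number of revealing queries is therefore at most $K+1+6TN\mu\eta/\beta$. Multiplying by two and using (5) proves (b). ∎

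### B.2 Proof of Lemma 10

*The optimal value.* Each event $\xi_j\le\beta/2$ has probability $1-e^{-1/2}>0.39$. By Chebyshev's inequality, at least $N/4$ of these events occur, except with probability $13/N$.

In that case, set $u=0$, and put $y_j=4\gamma/N=\eta/\sqrt r$ on $N/4$ such users and zero elsewhere. This point lies in $X$ and satisfies $g_S\le\eta+\eta-2\eta=0$ for every $S$. By (5),
$$f^*\le-\frac{\beta\gamma}{2}+\frac{2\mu\gamma^2}{N}\le-\frac38\beta\gamma=-6\varepsilon .$$

*The output.* Condition on a final transcript with $|R|\le2^{-12}N$. The output $(u,y)$ is then fixed. We may assume that it lies in $X$ and is feasible, since neither property depends on $\xi$. Put $h=2\eta+u$. Feasibility gives $y(S)\le h\sqrt{|S|}$ whenever $|S|\le r$.

If $|R|\le r$, then $y(R)\le h\sqrt{|R|}$. Otherwise, averaging over the $r$-element subsets of $R$ gives $y(R)\le h|R|/\sqrt r$. In both cases,
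$$\beta\,y(R)\le\beta h\sqrt{\frac{|R|N}{r}}\le\frac{\beta h}{16\sigma}=\frac{\Lambda h}{64}.$$

By Lemma 9(a), the sum $\sum_{j\notin R}(\xi_j-\beta)y_j$ has nonnegative conditional mean. Its conditional variance is at most
$$\beta^2\|y\|^2\le\beta^2h\gamma\le\frac{\sigma\Lambda^2h^2}{32}.$$
By Chebyshev's inequality, the sum is at least $-\Lambda h/64$, except with probability $128\sigma\le512/\sqrt N$. When this bound holds,
$$f(u,y)\ge\frac{\Lambda u}{4}-\frac{\Lambda h}{32}\ge-\frac{\Lambda\eta}{16}=-4\varepsilon .$$

Outside the two exceptional events, the output has error at least $2\varepsilon$. ∎
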